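# On the Critical Gain for Almost-Sure Averaging of Long LMS Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kouritzin showed that, for a fixed filter length $d$, moment bounds on block sums of the data make the LMS algorithm follow its averaged recursion almost surely (a.s.). We determine how far this extends when $d$ grows through the powers of two and the gain is $\epsilon=d^{-a}$, $a>1$. For independent standard Gaussian data, every such gain is small enough.**

**Suppose instead that the block-sum bounds hold uniformly in $d$ and in direction, that the means and the initial value are bounded, and that each step is nonexpansive. Up to logarithms, the deviation over $\epsilon^{-1}$ steps is then a.s. at most**
$$(\epsilon d)^{1/2}+(\epsilon d^{5/4})^{2/3}.$$
**If, in addition, the mean matrices are uniformly positive definite and the optimal filter is constant, the deviation at any prescribed polynomially late time is at most $(\epsilon d)^{1/2}+\epsilon^2d^{7/2}$, again up to logarithms.**

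**The main result is an example, built for the given gain and time, showing that the critical exponents $5/4$ and $7/4$ cannot be lowered. In this example any two samples are exactly independent standard Gaussian vectors, and the block-sum bounds hold for moments of every order.**

***Index Terms*—Adaptive filtering, almost-sure bounds, filter length, lower bounds, pairwise independence.**

## I. Introduction

An adaptive filter of length $d$ estimates a scalar $\psi_{k+1}$ from a regressor $Y_k\in\Re^d$. With $A_k=Y_kY_k^T$ and $b_k=\psi_{k+1}Y_k$, the LMS algorithm is
$$h_{k+1}=h_k+\epsilon(b_k-A_kh_k).\tag{1.1}$$
Its behavior is usually predicted from the nonrandom recursion
$$g_{k+1}=g_k+\epsilon(Eb_k-E[A_k]g_k),\qquad g_0=h_0.\tag{1.2}$$

For fixed $d$, Kushner and Shwartz [9] justified such averaging by weak convergence. Kouritzin [8] proved that $\max_{k\le1/\epsilon}|h_k-g_k|$ is a.s. $O(\epsilon^{1/2})$ up to logarithms. His only assumption on dependence is that centered block sums have moments of the size they would have under independence. Joslin and Heunis [7] later obtained a law of the iterated logarithm under stronger hypotheses.

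The constant in [8] contains the factor $\exp(\epsilon\sum_{l<1/\epsilon}\|A_l\|)$, which is about $e^d$ for white regressors. The bound is therefore informative only for gains exponentially small in $d$. Yet if the $(Y_l,\psi_{l+1})$ are independent standard Gaussian vectors and $h_0=0$, then $g_k\equiv0$ and the classical calculation (see [5]) gives
$$E|h_{k+1}|^2=\big(1-2\epsilon+\epsilon^2(d+2)\big)E|h_k|^2+\epsilon^2d.\tag{1.3}$$
Hence $E|h_k|^2\le\epsilon d$ for all $k$ whenever $\epsilon(d+2)\le1$. This is the familiar design rule $\epsilon d\ll1$.

For dependent data, Mou, Pananjady, Wainwright and Bartlett [11] obtained sharp dependence on the dimension in the Markov case, and Bresler *et al.* [3] gave lower bounds for Markovian least squares. Those results are expressed through a mixing time, which block-sum bounds do not control.

We ask how large a gain the hypotheses of [8] permit when they are imposed uniformly in $d$. The exponential factor can be replaced by a power of $d$, but the rule $\epsilon d\ll1$ is not recovered. The critical gain is $d^{-5/4}$ over $\epsilon^{-1}$ steps. With uniformly positive definite means and a constant optimum, it is $d^{-7/4}$ in the long run. The lower bounds hold for data whose two-sample distributions are exactly those of the model behind (1.3).

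Section II gives the conditions and results, Section III the proofs, and Section IV some comments. The supporting lemmas are in the Appendix.

## II. Main Results

Let $d$ range over $\{2,4,8,\ldots\}$. For each $d$ we are given a process $\{(A_l,b_l),\ l\ge0\}$ and a nonrandom $h_0\in\Re^d$. All processes live on one probability space, and no relation between different values of $d$ is assumed.

Write $\tilde A_l=A_l-EA_l$ and $\tilde b_l=b_l-Eb_l$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are to base 2, and $J$ denotes an interval of integers. The constants in the following conditions do not depend on $d$.

**(C0)** Every $A_l$ is symmetric and positive semidefinite.

**(C1)** For some $m\ge1$, all $J$ and all unit vectors $u,v$,
$$E\Big|\sum_{l\in J}u^T\tilde A_lv\Big|^{2m}\le c_m|J|^m,\qquad E\Big|\sum_{l\in J}u^T\tilde b_l\Big|^{2m}\le c_m|J|^m.$$

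**(C2)** $\|EA_l\|\le1$, $|Eb_l|\le c'$ and $|h_0|\le c'$.

For a single $d$, (C0) and (C1) are equivalent to the conditions so named in [8]. Condition (C2) is a normalized form of the bounded-mean hypothesis [8, (4.1)]. Beyond $O(\epsilon^{-1})$ steps we also use:

**(C3)** $EA_l\succeq\mu I$ and $Eb_l=E[A_l]f$ for all $l$, where $\mu>0$ and $|f|\le c'$.

Call $(\epsilon,N)$ *admissible* at a sample point if $0<\epsilon\le1$, $N\ge1$ and $\epsilon\|A_l\|\le1$ for all $l<N$.

**Proposition 2.1:** Assume (C0)–(C2) and let $\gamma>0$. There is an a.s. finite $L$ such that, for every $d$ and every admissible $(\epsilon,N)$ with $N\le\gamma/\epsilon$,
$$\max_{k\le N}|h_k-g_k|\le L\log^5(dN/\epsilon)\Big[\epsilon\sqrt{dN}+(\epsilon^2Nd^{5/4})^{2/3}\Big].\tag{2.1}$$
If (C3) also holds, the restriction $N\le\gamma/\epsilon$ may be dropped.

In the remaining results, $a>1$ and $\zeta\ge1$ are fixed and
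$$\epsilon=d^{-a},\qquad N=\lceil\epsilon^{-\zeta}\rceil.\tag{2.2}$$

**Proposition 2.2:** Assume (C0)–(C3), and suppose that a.s. the pair (2.2) is admissible for all large $d$. Then a.s., for all large $d$,
$$|h_N-g_N|\le(\log d)^{11}\big[(\epsilon d)^{1/2}+\epsilon^2d^{7/2}\big].\tag{2.3}$$

*Example 2.1:* Call LMS data *pairwise Gaussian* if $h_0=0$ and the vectors $(Y_l,\psi_{l+1})$ are pairwise independent, each with law $\mathcal N(0,I_{d+1})$. The whole sequence need not be jointly Gaussian. Such data have $g_k\equiv0$ and satisfy (C0)–(C3) with $m=1$, $c_1=2$, $\mu=1$ and $f=0$. Since $P(|Y_l|^2>2d)$ is exponentially small in $d$, the pair (2.2) is a.s. admissible for all large $d$.

Our main result shows that this small class already exhibits the worst behavior.

**Proposition 2.3:** Let $1<a<2$, $\zeta\ge1$ and $T=\min\{\epsilon N,\epsilon^2d^4\}$. There are pairwise Gaussian data, depending on $a$ and $\zeta$, that satisfy (C1) for every $m\ge1$ and have the following properties a.s. for all large $d$:

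(i) $\ |h_N-g_N|\ge(\log d)^{-50}\min\{T^{1/2},\ (\epsilon d^{5/4}T)^{2/3}\}$;

(ii) if $\zeta=1$, then $|h_N-g_N|\ge\frac1{32}\min\{1,\ (\log d)^{-6}(\epsilon d^{5/4})^{2/3}\}$.

By Remark 3.1 below, the minimum in (i) is also an upper bound for all pairwise Gaussian data, up to a power of $\log d$.

*Example 2.2:* Put
$$a^*(\zeta)=\begin{cases}5/(8-4\zeta),&1\le\zeta\le9/7,\\ 7/4,&\zeta\ge9/7.\end{cases}$$
If $a>a^*(\zeta)$, then (2.1) or (2.3) gives $|h_N-g_N|\to0$ a.s. for all data covered by Proposition 2.2. If $1<a<a^*(\zeta)$, Proposition 2.3 gives pairwise Gaussian data for which this fails. The deviation is then eventually at least $1/32$ when $\zeta=1$, and it tends to infinity when $\zeta>1$.

For instance, take $\epsilon=d^{-3/2}$ and $\zeta=3$. Independent samples give a root-mean-square deviation of at most $d^{-1/4}$. Pairwise independent samples with the same law can give a deviation of $d^{1/2-o(1)}$.

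## III. Proofs of Propositions 2.1–2.3

Throughout, $C$ and $c$ are positive constants independent of $d$, and
$$D=(\log d)^2.$$
Since $\sum_d1/D<\infty$, events of probability $O(1/D)$ a.s. occur for only finitely many $d$. The deviation $z_l=h_l-g_l$ satisfies
$$z_{l+1}=(I-\epsilon A_l)z_l+\epsilon\xi_l,\qquad z_0=0,\qquad\xi_l=\tilde b_l-\tilde A_lg_l.\tag{3.1}$$

*Proof of Proposition 2.1:* By Jensen's inequality we may take $m=1$. Let $d=2^i$, $\bar N=2^j$ and $\epsilon_0=2^{-s}$, where $j,s\ge0$, and let $\epsilon\in[\epsilon_0/2,\epsilon_0]$. Unless (C3) holds, suppose that $\epsilon_0\bar N\le4\gamma$.

We first bound $V=\sum_{l<\bar N}|g_{l+1}-g_l|$. If $\epsilon\bar N\le4\gamma$, then $|g_l|\le c'(1+4\gamma)$, so $V\le C$. Under (C3), $|g_l-f|\le2c'(1-\mu\epsilon)^l$, so again $V\le C$.

The vectors $\dot g_l=\epsilon\,\partial g_l/\partial\epsilon$ obey
$$\dot g_{l+1}=(I-\epsilon EA_l)\dot g_l+(g_{l+1}-g_l),\qquad\dot g_0=0.$$
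Thus $\epsilon\sum_{l<\bar N}|\dot g_l|$ is at most $4\gamma V$ in the first case and $V/\mu$ in the second. Hence $\dot g$ also has total variation at most $C$.

For nonrandom $y$, (C1) gives $E|\sum_J\tilde A_ly|^2\le Cd|J||y|^2$. Summation by parts and Minkowski's inequality now bound the $L^2$ norms of $\sum_J\xi_l$ and $\sum_J\tilde A_l\dot g_l$ by $C\sqrt{d|J|}$, for $J\subseteq[0,\bar N)$. Integrating the derivative in $\epsilon$ gives the first of the bounds
$$E\sup_{\epsilon_0/2\le\epsilon\le\epsilon_0}\Big|\sum_J\xi_l\Big|^2\le Cd|J|,\qquad E\Big\|\sum_J\tilde A_l\Big\|^2\le Cd^2|J|.\tag{3.2}$$
The second follows by summing (C1) over the matrix entries.

Define, with sums over all dyadic $J\subseteq[0,\bar N)$,
$$B^2=\sum_J\Big|\epsilon\sum_{l\in J}\xi_l\Big|^2,\qquad X^2=\sum_J\Big\|\epsilon\sum_{l\in J}\tilde A_l\Big\|^2.\tag{3.3}$$
Put $\ell=i+j+s$. By (3.2),
$$E\sup_\epsilon B^2\le C\ell\epsilon_0^2d\bar N,\qquad E\sup_\epsilon X^2\le C\ell\epsilon_0^2d^2\bar N.$$
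As $\sum_{i,j,s}\ell^{-4}<\infty$, monotone convergence yields an a.s. finite $L_0$ such that, for all these parameters,
$$B^2\le L_0\ell^5\epsilon_0^2d\bar N,\qquad X^2\le L_0\ell^5\epsilon_0^2d^2\bar N.$$

Given an admissible $(\epsilon,N)$, choose $\epsilon_0$ as above and $N\le\bar N<2N$. Lemma A.2 gives $|z_k|\le C\ell^{3/2}B(1+X^{1/3})$ for $k\le N$. Since $\frac32+\frac52+\frac56<5$, this proves (2.1). □

*Proof of Proposition 2.2:* Let $\Lambda=1+\epsilon d^2$. Let $n_0$ and $W$ be the least powers of two with $\epsilon n_0\ge D\Lambda$ and $W\ge D^3\Lambda$, and put $M_0=Wn_0$. Then $\epsilon M_0\le4D^4\Lambda^2$, so
$$\epsilon\sqrt{dM_0}+(\epsilon^2M_0d^{5/4})^{2/3}\le CD^{8/3}(\epsilon d)^{1/2}\Lambda^{3/2}.\tag{3.4}$$
If $N\le M_0$, the result follows from (2.1) and (3.4).

Otherwise write $z_N=\Psi z_{N-M_0}+z'$. Here $\Psi$ is the product of the last $M_0$ matrices $I-\epsilon A_l$, and $z'$ results from restarting (3.1) from zero at time $N-M_0$. On this last stretch, $B^2$ and $X^2$ are a.s. eventually at most $D$ times their expectations. Lemma A.2 therefore bounds $|z'|$ by $C(\log d)^5$ times the right side of (3.4).

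To bound $\Psi$, divide the stretch into $W$ windows of length $n_0$. Call a window good if its sum satisfies $\|\sum\tilde A_l\|\le\mu n_0/2$. Since $n_0\ge Dd^2$, each window is good with probability $1-O(1/D)$, by (3.2). By Markov's inequality, a.s. at least half the windows are good for all large $d$.

Apply Lemma A.1(ii) with $\alpha=\mu\epsilon n_0/2$ and $\beta=2\epsilon n_0$. The product over a good window then has squared norm at most $1-c/(D^2\Lambda)$. Hence $\|\Psi\|\le e^{-cD}$.

Finally, $|z_{N-M_0}|\le\epsilon\sum_{l<N}|\xi_l|$. The right side has mean at most $CN\sqrt d$, so it is a.s. eventually at most $Nd$. Thus $\Psi z_{N-M_0}$ decays faster than every power of $d$. □

*Remark 3.1:* The LMS algorithm satisfies the energy identity underlying [6]:
$$|h_{l+1}|^2=|h_l|^2+\epsilon\big[\psi_{l+1}^2-(Y_l^Th_l)^2\big]-\epsilon(1-\epsilon|Y_l|^2)(\psi_{l+1}-Y_l^Th_l)^2.\tag{3.5}$$
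An admissible run started from zero therefore ends with $|h|^2\le\epsilon\sum\psi_{l+1}^2$.

For pairwise Gaussian data and $1<a<2$, apply this to the last $\min\{N,M_0\}$ steps. Chebyshev's inequality and the preceding proof give $|h_N|\le CD^2T^{1/2}$ a.s. for large $d$. Together with (2.1) and (2.3), this matches Proposition 2.3(i) up to logarithms.

*Proof of Proposition 2.3:* We build a model on which the algorithm fails, and then modify its law slightly to obtain exact pairwise independence.

The model has integer parameters $M\le d^4$ and $n$, and real parameters $\lambda,\rho$, subject to
$$dD^{-2}\le n\le d^2D^{-16},\qquad\lambda=\frac d{D^4\sqrt n},\qquad0<\rho\le\frac1D\sqrt{\frac dn}.\tag{3.6}$$
In particular, $\rho\le1$ and $D^4\le\lambda\le\sqrt d\,D^{-3}$.

Let $w_0,w_1,\ldots$ be independent uniform unit vectors. For $jn\le l<(j+1)n$, let $v_l$ lie a fraction $(l-jn)/n$ of the way along the shorter great-circle arc from $w_j$ to $w_{j+1}$. Let $v_l'$ be the forward unit tangent there. Thus
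$$v_{l+1}=\cos\theta_l\,v_l+\sin\theta_l\,v_l',\qquad0\le\theta_l\le\pi/n.\tag{3.7}$$

Given $w=(w_j)$, choose fair signs $s_l$ and vectors $\eta_l$ uniform on the unit sphere of $\{v_l,v_l'\}^\perp$, all independently. Define unit vectors
$$x_l=d^{-1/2}\Big(\rho v_l+s_l\sqrt\lambda\,v_l'+\sqrt{d-\rho^2-\lambda}\;\eta_l\Big),\qquad0\le l<M.\tag{3.8}$$
Let $P_0$ be their joint law. It is *invariant*, meaning that it is unchanged when one orthogonal map is applied to all the vectors.

To turn unit vectors into data, take $\psi_{l+1}\sim\mathcal N(0,1)$ and $R_l>0$ with $dR_l^2\sim\chi_d^2$. These variables are independent of one another and of everything else. Put
$$Y_l=\operatorname{sgn}(\psi_{l+1})\,R_l\sqrt d\,x_l.\tag{3.9}$$
If the $x_l$ are pairwise independent and uniform, these data are pairwise Gaussian. Lemma A.5 provides a law $P^*$ with this property within total variation distance $2/D$ of $P_0$.

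Now choose
$$M=\min\{N,\lfloor\epsilon d^4D^{-32}\rfloor\},\qquad n=\Big\lceil\max\Big\{\frac d{D^2},\ D^4\Big(\frac M{\epsilon d}\Big)^{2/3}\Big\}\Big\rceil,$$
$$\rho=\tfrac12\min\{(\epsilon M)^{-1/2},\ D^{-1}\sqrt{d/n}\}.$$
Because $1<a<2$, for large $d$ these values satisfy (3.6) and
$$\epsilon d\le\tfrac18,\qquad\epsilon M\ge1,\qquad\rho^2\epsilon M\le\tfrac14,\qquad M\le\epsilon\lambda n^2/D.\tag{3.10}$$
Moreover,
$$\frac d{\rho^2M}=4\max\Big\{\epsilon d,\frac{D^2n}M\Big\}\le C\big[\epsilon d+D^6(\epsilon d^2)^{-1/3}\big]=O(1/D).$$

Use a sample from $P^*$ at times $N-M,\ldots,N-1$, and independent uniform vectors at all other times. For the finitely many small $d$, use independent vectors throughout. The resulting data are pairwise Gaussian, and Lemma A.6 gives (C1) for every $m$.

The vector $h_{N-M}$ is centered and independent of the final $M$ samples, and $E|h_{N-M}|^2\le\epsilon d$ by (1.3). Lemmas A.3 and A.5 therefore show that, with probability $1-O(1/D)$,
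$$|h_N|\ge\frac{\rho\epsilon M}8\ge\frac1{32}\min\big\{(\epsilon M)^{1/2},\ D^{-3}(\epsilon d^{5/4}\cdot\epsilon M)^{2/3}\big\}.$$
Since $\epsilon M\ge TD^{-32}/2$, this gives (i). If $\zeta=1$, then $M=N$ for large $d$, and (ii) follows. □

## IV. Discussion

In the example, each block of $n$ samples pushes $h$ along the current direction $v_l$. The push is no larger than a typical sum of $n$ independent noise terms. Distant blocks push in almost orthogonal directions, so the sums in (C1) show nothing unusual.

The algorithm, however, does not simply add the pushes. The extra variance $\lambda$ damps the component of $h$ along $v_l'$, which turns the accumulated error as $v_l$ turns. The pushes then add in length. Turning a vector by slowly rotating projections is a classical device; see [1]. The point here is that it can be hidden completely from all two-sample distributions.

The failure belongs to the recursion. For any pairwise Gaussian data, the batch estimate $N^{-1}\sum_{l<N}\psi_{l+1}Y_l$ of $f$ has mean-square error $d/N$, just as under independence.

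Three limitations remain. The example is designed for a given gain and time. Its regressors do not have the shift structure of a tapped delay line. We have also not determined the powers of $\log d$, and so do not decide what happens at $a=a^*(\zeta)$.

## Appendix
## Technical Results

The first two lemmas are pathwise. Suppose that $0\preceq\epsilon A_l\preceq I$ and $u_l=(I-\epsilon A_l)u_{l+1}$ on the range considered. For $J=[p,q)$ put
$$\Delta_J=u_q-u_p,\qquad e_J=|u_q|^2-|u_p|^2\ge0.$$
Write $J^-$ and $J^+$ for the left and right halves of $J$. If $J_0=[p,q)$ has length $2^j$ and $l\in J_0$, then
$$u_q-u_{l+1}=\sum_{J:\ l\in J^-}\Delta_{J^+},\tag{A.1}$$
where $J$ runs over the dyadic subintervals of $J_0$ of length at least two.

Part (ii) of the first lemma is a form of the logarithmic estimate known for Kaczmarz iterations [13].

**Lemma A.1:** If $\alpha I\preceq\epsilon\sum_{J_0}A_l\preceq\beta I$, then

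(i) $|\Delta_{J_0}|^2\le\beta e_{J_0}$;

(ii) $\alpha|u_q|^2\le(1+j\beta)^2e_{J_0}$.

*Proof:* For a sequence $(y_l)$, define the seminorm $[y]=(\epsilon\sum_{J_0}y_l^TA_ly_l)^{1/2}$. Since $|u_{l+1}|^2-|u_l|^2\ge\epsilon u_{l+1}^TA_lu_{l+1}$, we have $[u_{\cdot+1}]^2\le e_{J_0}$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$v^T\Delta_{J_0}=\epsilon\sum_{J_0}v^TA_lu_{l+1}\le(\beta e_{J_0})^{1/2}.$$
This proves (i).

In (A.1), the intervals of any one length contribute a sequence whose squared seminorm is at most $\beta\sum_J|\Delta_{J^+}|^2$. By (i), this is at most $\beta^2e_{J_0}$. There are $j$ lengths, so $\sqrt\alpha|u_q|\le[u_q]\le(1+j\beta)e_{J_0}^{1/2}$. □

The next lemma replaces the Gronwall step of [8]. Its dyadic expansion is the one familiar from Young integration.

**Lemma A.2:** Let $\bar N=2^j$ and $r=j+1$, and let $B,X$ be as in (3.3). Assume (C0), (C2), and either $\epsilon\bar N\le4\gamma$ or $EA_l\succeq\mu I$ for all $l$. If $k\le\bar N$ and $(\epsilon,k)$ is admissible, then, for any forcing $(\xi_l)$ in (3.1),
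$$|z_k|\le Cr^{3/2}B(1+X^{1/3}).$$

*Proof:* Let $u_k$ be any unit vector. Then $u_k^Tz_k=\epsilon\sum_{l<k}u_{l+1}^T\xi_l$. Split $[0,k)$ into at most $r$ dyadic intervals and apply (A.1) in each. The Cauchy–Schwarz inequality gives
$$|u_k^Tz_k|\le B\Big[\sqrt r+\Big(\sum_J|\Delta_J|^2\Big)^{1/2}\Big],\tag{A.2}$$
where the sum is over dyadic $J\subseteq[0,k)$.

Let $\kappa_J$ be the maximum of $\|\epsilon\sum_{J'}\tilde A_l\|$ over dyadic $J'\subseteq J$. We claim that
$$|\Delta_J|^2\le Cr^2(1+\kappa_J)e_J.\tag{A.3}$$
If $\epsilon\bar N\le4\gamma$, use Lemma A.1(i) with $\beta=4\gamma+\kappa_J$.

In the other case put $\tau=2(1+\kappa_J)/\mu$. If $\epsilon|J|\le2\tau$, use Lemma A.1(i) with $\beta=3\tau$. If not, choose a dyadic $J'\subset J$ with the same right endpoint $q$ and with $\tau<\epsilon|J'|\le2\tau$. Lemma A.1(ii) applies to $J'$ with $\alpha=\mu\tau/2$ and $\beta=3\tau$, and gives
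$$|\Delta_J|^2\le4|u_q|^2\le Cr^2\tau e_{J'}\le Cr^2\tau e_J.$$
This proves (A.3).

Since also $|\Delta_J|^2\le4$, and $\min\{1,t\}\le t^{2/3}$ for $t\ge0$,
$$|\Delta_J|^2\le Cr^2\big[e_J+(\kappa_Je_J)^{2/3}\big].$$
Over the intervals of one length, $\sum e_J\le1$ and $\sum\kappa_J^2\le X^2$. Hölder's inequality gives $\sum(\kappa_Je_J)^{2/3}\le X^{2/3}$. Sum over the $r$ lengths and substitute in (A.2). □

The remaining lemmas concern the model (3.6)–(3.9), with $M\le d^4$ and $d$ large.

**Lemma A.3:** Assume (3.10). Run (1.1) on the data (3.8)–(3.9), starting from an independent, centered $h_0$ with $E|h_0|^2\le\epsilon d$. Then
$$P\big(|h_M|<\rho\epsilon M/8\big)\le Cd/(\rho^2M).$$

*Proof:* Given $w$, the samples are independent. The matrix $\hat A_l=E[A_l\mid w]$ has eigenvalue $\rho^2$ on $v_l$ and eigenvalue $\lambda$ on $v_l'$. On their orthogonal complement it has eigenvalue $(d-\rho^2-\lambda)/(d-2)$. In particular, $0\preceq\epsilon\hat A_l\preceq I$.

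Also $E[b_l\mid w]=c_0\rho v_l$, where $c_0=E|\psi_1|\,ER_0\in[\frac12,1]$. Put $H=c_0\rho\epsilon M$. Then $\hat h_l=E[h_l\mid w]$ satisfies
$$\hat h_{l+1}=(I-\epsilon\hat A_l)\hat h_l+(H/M)v_l,\qquad\hat h_0=0,$$
so $|\hat h_l|\le Hl/M$.

Let $p_l=\hat h_l^Tv_l$ and $q_l=\hat h_l^Tv_l'$. We have
$$|\hat h_{l+1}|^2\le|\hat h_l|^2-\epsilon\lambda q_l^2+(2l+1)(H/M)^2,$$
and therefore $\epsilon\lambda\sum_{l<M}q_l^2\le H^2$. By (3.7),
$$\begin{aligned}p_{l+1}&=\cos\theta_l\big[(1-\epsilon\rho^2)p_l+H/M\big]+\sin\theta_l\,(1-\epsilon\lambda)q_l\\&\ge p_l+H/M-(\epsilon\rho^2+\theta_l^2/2)H-\theta_l|q_l|.\end{aligned}$$
Summing, and using the Cauchy–Schwarz inequality and (3.10), we obtain
$$p_M\ge H\Big[\frac34-\frac{\pi^2M}{2n^2}-\pi\Big(\frac M{\epsilon\lambda n^2}\Big)^{1/2}\Big]\ge\frac H2\ge\frac{\rho\epsilon M}4.\tag{A.4}$$

It remains to compare $h_M$ with $\hat h_M$. Let $\alpha_l=E(Y_l^Th_l)^2$. Since $ER_l^2=1$ and $ER_l^4\le2$,
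$$E|b_l-A_lh_l|^2\le4d(1+\alpha_l).$$
With (3.5) and $\epsilon d\le1/8$, this gives $E|h_{l+1}|^2\le E|h_l|^2+\epsilon(3-\alpha_l)/2$. Thus $\sum_{l<M}\alpha_l\le3M+2d\le4M$.

The difference $h_{l+1}-\hat h_{l+1}$ equals $(I-\epsilon\hat A_l)(h_l-\hat h_l)$ plus a martingale increment. That increment is $\epsilon(b_l-A_lh_l)$ minus its conditional mean given $w$ and the past. Hence
$$E|h_M-\hat h_M|^2\le\epsilon d+4\epsilon^2d\sum_{l<M}(1+\alpha_l)\le21\epsilon^2dM.$$
Now apply (A.4) and Chebyshev's inequality. □

Let $\sigma$ be the law of the inner product of two independent uniform unit vectors in $\Re^d$. Its density $\phi_d(t)$ is proportional to $(1-t^2)_+^{(d-3)/2}$, and $\sigma\{|t|>s\}\le2e^{-ds^2/2}$.

The orthogonal group acts transitively on pairs of unit vectors with a given inner product. Consequently, *an invariant pair whose inner product has law $\sigma$ is independent and uniform.*

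Put $t_0=D/\sqrt d$, and let $\sigma_0$ be $\sigma$ conditioned on $[-t_0,t_0]$. Call a quantity *negligible* if it decays faster than every power of $d$. We write $\delta$ for negligible quantities, uniformly in the indices. Thus $\sigma_0\le(1+\delta)\sigma$. A pair $l<k$ is *near* if $k-l<2n$, and *far* otherwise.

**Lemma A.4:** There is an invariant law $P_1\le(1+\delta)P_0$ under which the law $\nu_{lk}$ of $x_l^Tx_k$ satisfies $\nu_{lk}\le(1+\delta)\sigma$ for far pairs. For near pairs it satisfies
$$\nu_{lk}\le\Big(1+\frac d{nD^5}\Big)\sigma_0,\qquad\Big|\int t\,d\nu_{lk}\Big|\le\frac2{nD^2}.\tag{A.5}$$

*Proof:* Fix a near pair, and let $y$ be the projection of $x_l$ on the span of $v_k$ and $v_k'$. By (3.8) and the tail bound above, $|y|\le3\sqrt{\lambda/d}$ except with negligible probability.

Condition on $w$ and $x_l$ with this property. Then
$$x_l^Tx_k=\tau_0+s_k\tau_1+\beta Z,$$
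where $Z$ has density $\phi_{d-2}$ and is independent of $s_k$, and
$$|\tau_0|\le3\rho\sqrt\lambda/d,\qquad|\tau_1|\le3\lambda/d,\qquad1-11\lambda/d\le\beta^2\le1.$$
As $|\tau_0|+|\tau_1|\le t_0/2$, the event $|x_l^Tx_k|>t_0$ has negligible probability.

For $|t|\le t_0$, monotonicity in $|t|$ and log-concavity of $\phi_{d-2}$ give
$$\phi_{d-2}\Big(\frac{t-\tau}\beta\Big)\le\phi_{d-2}(t-\tau)\le\phi_{d-2}(t)\exp\frac{(d-5)t\tau}{1-t^2}.$$
Also $\phi_{d-2}(t)\le\phi_d(t)/(1-t^2)$, because the normalizing constants increase with $d$. Average over $s_k$ and use $\cosh s\le e^{s^2/2}$. On $[-t_0,t_0]$, the conditional density of $x_l^Tx_k$ is then at most
$$\phi_d(t)\exp\big\{C(\lambda/d+t_0^2+t_0\rho\sqrt\lambda+t_0^2\lambda^2)\big\}.$$
By (3.6), $\rho\le D^2t_0\lambda\le t_0\lambda^{3/2}$. Each of the four terms in the exponent is therefore at most $t_0^2\lambda^2=d/(nD^6)$, which lies between $1/d$ and $D^{-4}$.

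Obtain $P_1$ by conditioning on the event that $|y|\le3\sqrt{\lambda/d}$ and $|x_l^Tx_k|\le t_0$ for every near pair. This event is invariant and its complement is negligible, so the first bound in (A.5) follows. The second follows because, under $P_0$,
$$|Ex_l^Tx_k|\le\rho^2/d\le1/(nD^2).$$
Finally, far pairs are independent and uniform under $P_0$. □

Repairing approximate independence by mixing in a small correcting law is an idea used for bits in [2] and [12]. Our last step below corrects one pair at a time, in the manner of [2]. The errors in (A.5) are much too large for that step alone, so we first cancel them simultaneously by means of random Gram matrices.

**Lemma A.5:** There is an invariant law $P^*$, within total variation distance $2/D$ of $P_0$, under which $x_0,\ldots,x_{M-1}$ are pairwise independent and uniform.

*Proof:* Cut the integers into windows of length $4n$, with a uniformly random offset. Color the indices independently and uniformly with $\lceil8nD^3/d\rceil$ colors. A *group* consists of the indices in $[0,M)$ that share a window and a color.

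By Chernoff's bound, all groups have size at most $d/D^3$, except with negligible probability. The probability $q_{lk}$ that $l$ and $k$ share a group is at least $d/(18nD^3)$ for near pairs.

Put $\nu'_{lk}=\sigma_0$ for far pairs, and for near pairs put
$$\nu'_{lk}=\sigma_0+\frac{D-1}{q_{lk}}(\sigma_0-\nu_{lk}).\tag{A.6}$$
By (A.5), $\nu'_{lk}\ge(1-18/D)\sigma_0$. Hence $\nu'_{lk}$ is a probability measure on $[-t_0,t_0]$. Its mean is at most $36D^2/d$ in absolute value.

For each group, form a symmetric matrix $\Gamma$ with unit diagonal and independent entries $\Gamma_{lk}\sim\nu'_{lk}$, $l<k$. If the group has size at most $d/D^3$, row sums give $\|E\Gamma-I\|\le36/D\le1/2$. For a fixed unit vector $y$, Hoeffding's inequality gives
$$P\big(|y^T(\Gamma-E\Gamma)y|>\tfrac14\big)\le2e^{-1/(64t_0^2)}.$$
A $\frac14$-net of the unit sphere then yields
$$P\big(\|\Gamma-E\Gamma\|>\tfrac12\big)\le2\cdot9^{d/D^3}e^{-d/(64D^2)},$$
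which is negligible.

Condition on all groups having size at most $d/D^3$ and all their matrices satisfying $0\preceq\Gamma\preceq2I$. Realize each $\Gamma$ as the Gram matrix of unit vectors in $\Re^d$, and rotate the groups by independent Haar orthogonal matrices. This defines an invariant law $P_2$. Under it, the law of $x_l^Tx_k$ is at most
$$(1+\delta)\big[q_{lk}\nu'_{lk}+(1-q_{lk})\sigma\big].$$

Let $P_3=(1-1/D)P_1+P_2/D$, with inner-product laws $\nu''_{lk}$. For near pairs, (A.6) gives
$$\Big(1-\frac1D\Big)\nu_{lk}+\frac{q_{lk}}D\nu'_{lk}=\Big(1-\frac{1-q_{lk}}D\Big)\sigma_0.$$
Hence $\nu''_{lk}\le(1+\delta)\sigma\le(1+d^{-9})\sigma$. The same bound is immediate for far pairs.

Let $Q_{lk}$ be the law under which $(x_l,x_k)$ is an invariant pair with inner-product law $d^9[(1+d^{-9})\sigma-\nu''_{lk}]$. The remaining vectors are uniform and independent of this pair and of one another. Define
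$$P^*=\frac{P_3+d^{-9}\sum_{l<k}Q_{lk}}{1+d^{-9}\binom M2}.$$
Under $Q_{lk}$, every pair other than $(l,k)$ has inner-product law $\sigma$. It follows that under $P^*$ every inner product has law exactly $\sigma$. Since $M\le d^4$, the distance from $P_0$ is at most $1/D+1/d+\delta\le2/D$. □

The last lemma uses a standard consequence of symmetrization and the Khintchine–Kahane inequality (see [4], [10]). If $U_i$ are independent centered elements of a Hilbert space and $m\ge1$, then
$$\Big\|\sum U_i\Big\|_{L^{2m}}\le C_m\Big(\sum\|U_i\|_{L^{2m}}^2\Big)^{1/2}.\tag{A.7}$$

**Lemma A.6:** The data in the proof of Proposition 2.3 satisfy (C1) for every $m\ge1$.

*Proof:* Let $Z_l=(x_l,\ x_lx_l^T-I/d)$, with the Euclidean and Frobenius norms. We first show that
$$\Big\|\sum_{l\in J}Z_l\Big\|_{L^{2m}}\le C_m|J|^{1/2}.\tag{A.8}$$
For independent uniform vectors this follows from (A.7). It therefore suffices to treat each component of the mixture $P^*$.

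Under $P_0$, the $Z_l$ are bounded and conditionally independent given $w$, so (A.7) handles $Z_l-E[Z_l\mid w]$. The conditional means have norm at most $\rho/\sqrt d+C\lambda/d\le Cn^{-1/2}$. Their sum over the $n_j$ indices of $J\cap[jn,(j+1)n)$ is thus centered and bounded by $C\sqrt{n_j}$. These sums are independent for $j$ of equal parity. This proves (A.8) for $P_0$, and hence for $P_1\le2P_0$.

Under $P_2$ or $Q_{lk}$, condition on the groups and their Gram matrices. For $Q_{lk}$, the only group with more than one element is $\{l,k\}$. The sums over different groups are independent and centered. Each Gram matrix has norm at most 2, so a sum over $s$ members of one group has squared norm at most $4s$. Again (A.7) gives (A.8).

Now put $S=\sum_J\tilde A_l$ and $U=\sum_Jb_l$. Apply (A.7) to the independent factors $R_l^2$ and $|\psi_{l+1}|R_l$, conditionally on the $x_l$, and use (A.8) for the conditional means. This bounds the $L^{2m}$ norms of $\|S\|_F$ and $\sqrt d\,|U|$ by $C_md|J|^{1/2}$. The same bound holds for $\operatorname{tr}S=d\sum_J(R_l^2-1)$.

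By invariance, a fixed unit vector $u$ may be replaced in $u^TU$ and $u^TSu$ by $G/|G|$, where $G$ is an independent standard Gaussian vector. The length and direction of $G$ are independent, and $E|G|^2=d$. Conditionally on the data, the two $L^{2m}$ norms are therefore at most
$$C_m|U|/\sqrt d\qquad\text{and}\qquad C_m(|\operatorname{tr}S|+\|S\|_F)/d.$$
For the second bound, diagonalize $S$ and apply (A.7). Polarization extends it to $u^TSv$, and (C1) follows. □
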